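# The Cost of Minimizing the Sum of Ranked Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of ranked range (SoRR) adds up the $k$ largest of $n$ individual losses after removing the $m$ largest. We study how many first-order queries are needed to minimize it globally, for fixed $m$ and unrestricted dimension. For convex 1-Lipschitz losses on the unit ball, let $\gamma_j=(\sum_{i=m-j}^m i^{-2})^{-1/2}$, where $0\le j<m$. As $k$ grows, any fixed additive error above $\gamma_j$ is attainable with $O(k^{j+2})$ queries, while any error below $\gamma_j/32$ requires $\Omega(k^{j+3})$. The first threshold, $\gamma_0=m$, is exact. For the average of ranked range (AoRR) at accuracy $\varepsilon$, with $k\varepsilon$ sufficiently small, the complexity is $\Theta(\varepsilon^{-(m+2)})$. We also obtain matching bounds with smoothness and $\ell_2$ regularization, and an order-optimal dimension-free Helly theorem with tolerance $m$. The query lower bounds hold for randomized algorithms.

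## 1 Introduction

Hu, Ying, Wang and Lyu [12] proposed SoRR as a learning objective that concentrates on difficult samples and ignores outliers. They wrote it as a difference of two convex functions and minimized it with the difference-of-convex algorithm (DCA). DCA looks for a critical point, and the later ADMM method of [19] looks for an approximate KKT point. This leaves open how close one can get to the global minimum, and at what cost.

Global methods have mostly been studied for a maximum with outliers, which is the case $k=m+1$. Exact algorithms search over discarded constraints, at a cost that depends on the dimension [2, 13]. Guessing the outcomes of greedy steps removes the dimension from the exponent for enclosing balls and margin problems [3, 5, 6], and such problems are known to be computationally hard [5, 7]. For $k=m+1$, branching on every loss used by a subgradient run gives $O(\varepsilon^{-2(m+1)})$ queries. These results do not determine the query complexity of a ranked range, or its dependence on the second endpoint $k$.

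Our contributions, all for fixed $m$ and convex Lipschitz losses, are as follows.

- We locate, within a factor of 32, the best SoRR error attainable with $O(k^2),O(k^3),\dots,O(k^{m+1})$ queries.
- With $O(k^2)$ queries, the error threshold on the unit ball is exactly $m$ for 1-Lipschitz losses. DCA started at the center has worst-case error $2m$. Its guarantee can thus be improved by a factor of two at the cost of a convex problem, and no further.
- For sufficiently small $\varepsilon$, each removed value multiplies the complexity of AoRR minimization by order $\varepsilon^{-1}$, or by order $\varepsilon^{-1/2}$ under $\ell_2$ regularization.
- When $k\varepsilon$ is sufficiently small, certifying the optimal AoRR value takes $\Theta(\varepsilon^{-(m+2)})$ samples in the worst case, already for linear classifiers with the hinge or logistic loss.

## 2 Sum of Ranked Range

For $u\in\mathbb R^n$, write $u_{[1]}\ge\dots\ge u_{[n]}$ for its sorted entries, with ties broken by index. For $1\le m<k\le n$, let

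$$\phi_k(u)=\sum_{i=1}^k u_{[i]},\qquad \psi_{m,k}(u)=\phi_k(u)-\phi_m(u),\qquad r=k-m.$$

The losses $s(\theta)=(s_1(\theta),\dots,s_n(\theta))$ are convex on $\mathbb R^d$, and $\theta$ ranges over a Euclidean ball $\Theta$ centered at $0$. In this section $\Theta$ has radius 1, each $s_i$ is 1-Lipschitz, and we minimize $\psi(\theta)=\psi_{m,k}(s(\theta))$.

A *query* at $\theta\in\Theta$ returns the value and a subgradient of every loss. An algorithm may use randomness and unlimited computation, and must succeed with probability at least $2/3$. Complexity means the worst case over $n$, $d$ and the losses. Our upper bounds allow arbitrary subgradients, and our lower bounds use the subgradient of least norm.

We start with the guarantee of DCA. Its exact form chooses $g\in\partial(\phi_m\circ s)(\theta^{(t)})$ and lets $\theta^{(t+1)}$ minimize $\phi_k(s(\theta))-\langle g,\theta\rangle$ over $\Theta$.

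**Proposition 1.** *Exact DCA started at $0$ satisfies $\psi(\theta^{(t)})\le\min_\Theta\psi+2m$ for all $t\ge1$. If $k>3m$, the constant $2m$ cannot be reduced, however many iterations are made.*

The proof is in Appendix A.1. To describe what other algorithms can achieve, define

$$\gamma_j=\Big(\sum_{i=m-j}^{m}\frac1{i^2}\Big)^{-1/2},\qquad 0\le j<m.$$

**Theorem 1.** *Fix $m\ge1$ and $\gamma>0$. Let $Q(k)$ be the query complexity of minimizing $\psi$ within additive error $\gamma$. As $k\to\infty$, with constants depending on $m$ and $\gamma$, we have $Q(k)=\Omega(k^2)$ and $Q(k)=O(k^{m+2})$. Moreover, for $0\le j<m$:*

*(a) If $\gamma>\gamma_j$, then $Q(k)=O(k^{j+2})$.*

*(b) If $\gamma<\gamma_j/32$, then $Q(k)=\Omega(k^{j+3})$.*

*(c) If $\gamma<\gamma_0=m$, then $Q(k)=\Omega(k^3)$.*

*(d) If $\gamma<1/8$, then $Q(k)=\Theta(k^{m+2})$.*

The proof is in Appendices A.2–A.4. For $m=1$, the complexity is $\Theta(k^2)$ for errors above 1 and $\Theta(k^3)$ for errors below 1. The constants $32$ and $1/8$ do not depend on $m$.

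Part (a) uses Algorithm 1. It runs the subgradient method on the top-$k$ sum and occasionally guesses an outlier. It then removes that loss and moves in the direction that *increases* it. Here $\Pi$ is the projection onto $\Theta$, and $\gamma'\in(\gamma_j,\gamma)$.

> **Algorithm 1.** Call Search$(\varnothing,0)$ and return the queried point with the smallest $\psi$.
>
> Search$(S,\theta_0)$:
> 1. For $l=0,\dots,T-1$, query $\theta_l$ and obtain subgradients $g_{l,i}$. Let $I_l$ index the $k-|S|$ largest losses outside $S$. Set $\theta_{l+1}=\Pi(\theta_l-\eta\sum_{i\in I_l}g_{l,i})$.
> 2. If $|S|<j$, choose $l$ uniformly. For each $i\in I_l$, call Search$\big(S\cup\{i\},\,\Pi(\theta_l+\tfrac{\gamma'}{m-|S|}g_{l,i})\big)$.

Guessing corrections is an idea from robust margin learning [5, 6], and the analysis uses the squared-distance potential of the perceptron. The thresholds arise because a correct guess, made when $i$ outliers remain, lowers this potential by about $\gamma^2/i^2$.

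For the lower bounds, we construct $\Omega(k^{j+1})$ candidate outlier sets and attach a separate hard convex problem to each. A query makes progress on only a bounded number of candidates, and testing one takes $\Omega(k^2)$ queries.

## 3 AoRR Aggregate Loss

We next let the accuracy vary and include the regularizer used in [12]. The objective is

$$\Phi(\theta)=\frac1r\,\psi_{m,k}(s(\theta))+\frac\sigma2\|\theta\|^2,\qquad \|\theta\|\le D,$$

where $\sigma\ge0$. Each loss is convex, $G$-Lipschitz and $\beta$-smooth, with $\beta\in(0,\infty]$. The value $\beta=\infty$ imposes no smoothness. Set

$$R=\min\{D,\sqrt{\varepsilon/\sigma}\},\qquad \Lambda=\frac{GR}{\varepsilon},\qquad T_0=\min\{\Lambda^2,\;1+R\sqrt{\beta/\varepsilon}\},$$

with $R=D$ when $\sigma=0$.

**Theorem 2.** *(a) If $\Lambda\ge1$, a deterministic algorithm minimizes $\Phi$ within $\varepsilon$ using $O((8m\Lambda)^mT_0)$ queries, for all $k$, $n$ and $d$.*

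*(b) For each $m\ge1$ there is $C_m$ such that, if $\Lambda\ge C_mk$ and $\beta R^2\ge C_m\varepsilon$, every randomized algorithm needs at least $\Lambda^mT_0/C_m$ queries.*

The proof is in Appendix A.5. Letting $\varepsilon\to0$ with the other parameters fixed gives the following rates, tight up to factors depending only on $m$.

| | $\beta=\infty$ | $\beta<\infty$ |
|---|---|---|
| $\sigma=0$ | $(GD/\varepsilon)^{m+2}$ | $(GD/\varepsilon)^m\sqrt{\beta D^2/\varepsilon}$ |
| $\sigma>0$ | $(G^2/(\sigma\varepsilon))^{m/2+1}$ | $(G^2/(\sigma\varepsilon))^{m/2}\sqrt{\beta/\sigma}$, if $\beta\ge C_m\sigma$ |

The last entry shows that removing even one value rules out a linear convergence rate that is uniform in $n$ and $d$. The algorithm is a search tree over removed losses, as in [2, 13]. It branches only on losses of dual weight at least $1/(8m\Lambda)$, and an exchange argument shows that the other branches can be ignored.

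### 3.1 Binary Classification

The query lower bounds use general convex losses. The exponent $m+2$ also appears for the linear classifiers of [12], as the number of samples that determine the optimal value.

Let $D=1$ and $\sigma=0$, and write $\mathcal L$ for the AoRR loss. For $U\subseteq[n]$ with $|U|\ge k$, let $\mathcal L_U$ be the AoRR loss of the subsample $U$, with the same $m$ and $k$. Then $\mathcal L_U\le\mathcal L$. We call $U$ an *$\varepsilon$-witness* if $\min_\Theta\mathcal L_U\ge\min_\Theta\mathcal L-\varepsilon$.

**Theorem 3.** *Fix $m\ge1$ and let $0<\varepsilon\le1$.*

*(a) Every family of convex 1-Lipschitz losses has an $\varepsilon$-witness of size $O(k+\varepsilon^{-(m+2)})$.*

*(b) Let $\ell:\mathbb R\to\mathbb R$ be convex and non-increasing with $\ell'(0)<0$. There is $c=c(m,\ell)>0$ such that, whenever $k\le c/\varepsilon$, some data set with $\|x_i\|\le1$, $y_i\in\{\pm1\}$ and losses $\ell(y_i\langle\theta,x_i\rangle)$ has no $\varepsilon$-witness smaller than $c\,\varepsilon^{-(m+2)}$.*

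This has a geometric form. Consider finite indexed families of nonempty closed convex subsets of a Euclidean unit ball, in any dimension. Let $H_m(\varepsilon)$ be the least $H$ with the following property. If every subfamily of at most $H$ sets has a point in all but at most $m$ of its members, then some point is within $\varepsilon$ of all but at most $m$ members of the whole family.

**Corollary 1.** *For fixed $m\ge1$, $H_m(\varepsilon)=\Theta(\varepsilon^{-(m+2)})$ as $\varepsilon\to0$.*

Both proofs are in Appendix A.6. For comparison, combining the dimension-free Helly theorem [1] with the tolerance argument of Montejano and Oliveros [14] and Tuza's hypergraph bound [17] gives $O(\varepsilon^{-2(m+1)})$.

## 4 Conclusion

For a fixed number of removed values, we have determined the query complexity of accurate AoRR minimization and located the SoRR error thresholds within a constant factor. The exact thresholds for $j\ge1$ remain open, as does the optimal dependence of the constants on $m$. Our query lower bounds need high dimension, and they are not running-time bounds for explicitly given hinge losses.

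## 5 Broader Impact

This work is theoretical. Its worst-case examples do not conflict with the good empirical behavior of DCA in [12]. They do show that a robustness property proved for a global minimizer should not be assumed for the output of a local method.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $\theta^*$ minimize $\psi$, and let $g$ be the subgradient chosen at $0$. The function $\phi_m\circ s$ is convex and $m$-Lipschitz. Hence

$$\psi(\theta^{(1)})\le\phi_k(s(\theta^*))-\phi_m(s(0))-\langle g,\theta^*\rangle\le\psi(\theta^*)+2m.$$

Later iterations do not increase $\psi$.

For tightness, take $d=1$, $n=k$ and $0<\delta<1$. Use $m$ copies each of $10+\delta-\theta$, $10-\delta+\theta$ and $5-\theta$, one copy of $\delta|\theta|$, and zeros for the remaining losses. Up to additive constants, $\phi_k=-m\theta+\delta|\theta|$ and $\phi_m=m|\theta-\delta|$ on $\Theta$. The subproblem at $0$ minimizes $\delta|\theta|$, so DCA stays at $0$. But $\psi(0)-\psi(1)=2m-(2m+1)\delta$. ∎

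### A.2 Proof of the Upper Bounds in Theorem 1

The bound $O(k^{m+2})$ is Theorem 2(a) with $\varepsilon=\gamma/r$. We prove part (a).

Let $\delta=\gamma-\gamma'$, and choose $\xi\in(0,1)$ with $1+(j+1)\xi<(\gamma'/\gamma_j)^2$. Set

$$\eta=\frac{\delta}{k^2},\qquad M=\Big\lfloor\frac{\xi k^2}{4m\delta}\Big\rfloor,\qquad T=M+\Big\lceil\frac{5k^2}{\delta^2}\Big\rceil.$$

Let $\theta^*$ be a minimizer, let $O$ index its $m$ largest losses, and put $V(\theta)=\|\theta-\theta^*\|^2$. Consider a call with $S\subseteq O$ and $|S|=t\le j$, none of whose queried points is $\gamma$-optimal.

The set $I_l\setminus O$ has at least $r$ members, all among the top $k$ at $\theta_l$. Its mean loss is therefore at least $\psi(\theta_l)/r$ at $\theta_l$. Since it avoids $O$, its mean loss is at most $\psi(\theta^*)/r$ at $\theta^*$. Convexity gives

$$\sum_{i\in I_l}\langle g_{l,i},\theta^*-\theta_l\rangle\le-\gamma+\sum_{i\in I_l\cap O}\langle g_{l,i},\theta^*-\theta_l\rangle.\tag{1}$$

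Call step $l$ *good* if some $i\in I_l\cap O$ has $\langle g_{l,i},\theta^*-\theta_l\rangle\ge\gamma'/(m-t)$. If the step is not good, the right side of (1) is at most $-\delta$, so

$$V(\theta_{l+1})\le V(\theta_l)-2\eta\delta+\eta^2k^2=V(\theta_l)-\delta^2/k^2.$$

At a good step the right side is at most $2m-\gamma$, and $V$ increases by at most $4m\delta/k^2$.

There are at least $M$ good steps, since otherwise $V(\theta_T)\le4+\xi-5<0$. At each of the first $M$ good steps we have $V(\theta_l)\le V(\theta_0)+\xi$. For the corresponding $i\in O$,

$$V\Big(\Pi\big(\theta_l+\tfrac{\gamma'}{m-t}g_{l,i}\big)\Big)\le V(\theta_0)+\xi-\frac{\gamma'^2}{(m-t)^2}.\tag{2}$$

Say that a call at depth $t$ is *on track* if $S\subseteq O$ and

$$V(\theta_0)\le1+t\xi-\gamma'^2\sum_{u=0}^{t-1}(m-u)^{-2}.$$

The first call is on track. By (2), an on-track call at depth $t<j$ either finds a $\gamma$-optimal point or, with probability at least $M/T$, makes an on-track call. An on-track call at depth $j$ must find such a point, since otherwise (2) gives a negative value of $V$.

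The success probability is thus at least $(M/T)^j$, which is bounded away from zero for large $k$. One run makes $O(k^jT)=O(k^{j+2})$ queries. Taking the best of a constant number of runs proves (a). ∎

### A.3 A General Lower Bound

**Definition 1.** An *$(m,N,K,\Gamma)$-configuration* consists of convex 1-Lipschitz functions $h=(h_1,\dots,h_N)$ on a Euclidean space, points $x_1,\dots,x_K$ in its unit ball, and a finite set $\mathcal F$ of linear functionals of norm at most $\sqrt{mN}$, such that:

- **(C1)** $\psi_{m,N}(h(x))\ge\min_{\lambda\in\mathcal F}\lambda(x)$ for all $x$.
- **(C2)** Each $h(x_a)$ is nonnegative and has at most $m$ nonzero entries.
- **(C3)** Each $\lambda\in\mathcal F$ satisfies $\lambda(x_a)\ge0$ for all $a$, and $\lambda(x_a)\ge\Gamma$ for all but at most one $a$.

**Lemma 1.** *For $m\ge1$ and $0<\kappa\le1/10$ there is $c>0$ with the following property. Take an $(m,N,K,\Gamma)$-configuration with $N\ge1/c$, and let $m<k\le N$ and $\Delta=\Gamma/(N-m)$. Suppose that $G=1$, $D\ge1$,*

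$$\varepsilon+\sigma/2\le(1-5\kappa)\Delta,\qquad J:=\big\lfloor c\min\{\Delta^{-2},\sqrt{\beta/\Delta}\}\big\rfloor\ge1.$$

*If $\beta<\infty$, suppose also that the $h_i$ are linear and $\operatorname{diam}\mathcal F\le2m\Gamma$. Then minimizing $\Phi$ within $\varepsilon$ requires at least $\kappa^2KJ/2-1$ queries.*

The convex problem attached to each $x_a$ is the classical maximum of shifted linear functions [15], with random directions [4, 18] and local smoothing [10].

**Proof.** *Construction.* Write $\theta=(x,z,y)$, where $z\in\mathbb R^K$ and $y$ consists of $KJ$ blocks of a large dimension $p$. For $a\in[K]$ and $l\in[J]$, draw $v_{a,l}$ independently and uniformly from the unit sphere of its own block. Let $\delta=\kappa\Delta/(J+1)$, and define

$$\begin{aligned}
H_{a,0}&=\kappa\Delta+\tfrac{\Delta}{\kappa}(\kappa\|z\|-z_a),\\
H_{a,l}&=(J+1-l)\delta+\tfrac{\Delta\sqrt J}{\kappa}\langle v_{a,l},y\rangle\qquad(1\le l\le J),\\
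H_{a,J+1}&=0.
\end{aligned}$$

For $\lambda\in\mathcal F$, let $a(\lambda)$ be the exceptional index in (C3), or any index if there is none. The *pieces* are the convex functions

$$P_{\lambda,l}(\theta)=H_{a(\lambda),l}-\frac{1-\kappa}{N-m}\lambda(x),\qquad 0\le l\le J+1.$$

Their Lipschitz constants are at most $2\Delta\sqrt J/\kappa+\sqrt{mN}/(N-m)$. This is at most $\kappa$ when $c$ is small.

*Smoothing.* Let $f$ be a maximum of some pieces. If $\beta=\infty$, put $\mathcal Sf=f$. Otherwise, there is one linear function $\ell_0$ such that every $P_{\lambda,l}-\ell_0$ is $\nu$-Lipschitz, where $\nu=(2/\kappa+2m)\Delta\sqrt J$. Since $J^2\Delta/\beta\le c^2$, a small $c$ ensures $\nu^2/\beta<\delta/4$. Put

$$\mathcal Sf(\theta)=\ell_0(\theta)+\min_w\Big\{(f-\ell_0)(w)+\frac\beta2\|w-\theta\|^2\Big\}.$$

The minimizing $w$ is within $\nu/\beta$ of $\theta$, and $\nabla\mathcal Sf(\theta)\in\partial f(w)$. In both cases, $\mathcal Sf$ is convex, $\kappa$-Lipschitz and $\beta$-smooth, and $f-\delta/8\le\mathcal Sf\le f$.

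The smoothing is local: adding pieces whose values at $\theta$ are at most $f(\theta)-\delta/2$ does not change $\mathcal Sf$ near $\theta$. For $\beta=\infty$ this follows from continuity. For $\beta<\infty$, the added pieces stay below $f$ within distance $\delta/(4\nu)>\nu/\beta$ of $\theta$.

*The instance.* Draw $a^*$ uniformly from $[K]$. Let $f_{\rm all}$ be the maximum of all pieces. Let $f_*$ be the maximum after deleting the pieces $P_{\lambda,J+1}$ with $a(\lambda)=a^*$. The $N$ losses are

$$s_i(\theta)=(1-\kappa)h_i(x)+\mathcal Sf_*(\theta).$$

They are convex, 1-Lipschitz and $\beta$-smooth. Adding a common constant would make them nonnegative on $\Theta$.

Consider the point

$$\theta^\circ=\Big((1-\kappa)x_{a^*},\ \kappa e_{a^*},\ -\tfrac{\kappa}{\sqrt J}\textstyle\sum_l v_{a^*,l}\Big),$$

whose norm is at most 1. By (C3), the retained pieces with $a(\lambda)=a^*$ are at most $2\kappa\Delta-\Delta$ there. The other pieces are at most $2\kappa\Delta-(1-\kappa)^2\Delta$. Using (C2), we get

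$$\min_\Theta\Phi\le-(1-4\kappa)\Delta+\sigma/2.\tag{3}$$

For every $\theta$, the condition $k\le N$, (C1) and the pieces with $l=J+1$ give

$$\frac{1-\kappa}{r}\psi_{m,k}(h(x))\ge\frac{1-\kappa}{N-m}\psi_{m,N}(h(x))\ge-f_{\rm all}(\theta).$$

So $\Phi\ge-\delta/8>-\kappa\Delta$ wherever $\mathcal Sf_*=\mathcal Sf_{\rm all}$. By (3), no such point is $\varepsilon$-optimal.

*A reference run.* Fix the random seed of an algorithm that makes $Q$ queries, and count its output as one more query. We define a run that does not depend on $a^*$. Start with counters $c_a=0$. At a query $(x,z,y)$, first increment $c_a$ for every $a$ with $z_a>\kappa\|z\|$. There are at most $\kappa^{-2}$ such indices. Then answer with $f_*$ replaced by

$$f_{\rm ref}=\max\{P_{\lambda,l}:l\le c_{a(\lambda)}\}.$$

Just before a query, the vectors $v_{a,l}$ with $l>c_a$ have not been used. Conditionally on the past they are still uniform, so $\mathbb E\langle v_{a,l},y\rangle^2\le D^2/p$. For large $p$, Chebyshev's inequality and a union bound show that, with probability at least $5/6$, all these vectors satisfy

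$$\tfrac{\Delta\sqrt J}{\kappa}|\langle v_{a,l},y\rangle|\le\delta/4$$

at every query. Assume this event.

Each omitted piece is then at least $\delta/2$ below an included piece with the same $\lambda$. Indeed, let $a=a(\lambda)$. If $c_a$ was not incremented, then $H_{a,0}\ge(J+1)\delta$, while every omitted $H_{a,l}$ is at most $J\delta+\delta/4$. If $c_a$ was incremented, the newly included $H_{a,c_a}$ exceeds every omitted $H_{a,l}$ by at least $\delta/2$. Hence $\mathcal Sf_{\rm ref}=\mathcal Sf_{\rm all}$ near each query.

Suppose also that $c_{a^*}\le J$ at the end. Then $f_{\rm ref}\le f_*\le f_{\rm all}$ throughout. Since $\mathcal S$ is monotone, all three smoothed functions agree near each query. The true run is then the reference run, and its output is not $\varepsilon$-optimal.

At most $(Q+1)/(\kappa^2J)$ counters exceed $J$, and $a^*$ is independent of the counters. The success probability is therefore at most $1/6+(Q+1)/(\kappa^2KJ)$. Averaging over the seed and comparing with $2/3$ proves the lemma. ∎

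### A.4 Proof of the Lower Bounds in Theorem 1

**Lemma 2.** *Let $N>m$.*

*(i) There is an $(m,N,\binom Nm,1/\sqrt m)$-configuration with linear $h_i$ and $\operatorname{diam}\mathcal F\le\sqrt{2m}$.*

*(ii) For $1\le t\le m$, there is an $(m,N,K,\sqrt t/8)$-configuration with $K\ge\binom Nm/(2^mN^{t-1})$.*

*(iii) For each positive integer $b$, an $(m,N,K,\Gamma)$-configuration yields a $(bm,bN,K,b\Gamma)$-configuration.*

**Proof.** Throughout, $A$ and $B$ denote $m$-subsets of $[N]$.

For (i), let $h_i$ be the $i$-th coordinate function on $\mathbb R^N$. Take the points $x_A=\mathbf 1_A/\sqrt m$ and the functionals $\lambda_B=\sum_{i\notin B}h_i$. Then $\psi_{m,N}(h)=\min_B\lambda_B$ and $\lambda_B(x_A)=|A\setminus B|/\sqrt m$.

For (iii), repeat each function $b$ times and multiply each functional by $b$.

For (ii), note that $|A\setminus B|$ is a metric on $m$-sets. At most $2^mN^{t-1}$ sets lie at distance less than $t$ from a given one. Greedy selection gives a family $\mathcal A$ of the required size with pairwise distances at least $t$.

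Take orthonormal vectors $e_{E,l}$ for $E\subseteq[N]$ and $0\le l\le m$. Let $h_i(x)$ be the Euclidean norm of the restriction of $x$ to the coordinates with $i\in E$. Put

$$\rho_l=\frac{2}{5t\,4^l},\qquad w_{E,l}=\big(2^{-l-1}\rho_l^{|E|}(1-\rho_l)^{m-|E|}\big)^{1/2}.$$

For $A\in\mathcal A$, every $B$ and $i\notin B$, define

$$x_A=\sum_l\sum_{E\subseteq A}w_{E,l}\,e_{E,l},\qquad u_{B,i}=\sum_l\sum_{E\subseteq B}w_{E,l}\,e_{E\cup\{i\},l},\qquad \lambda_B=\sum_{i\notin B}\langle u_{B,i},\cdot\rangle.$$

By the binomial theorem, $x_A$ and $u_{B,i}$ have norm at most 1. For fixed $B$ the vectors $u_{B,i}$ have disjoint supports, so $\|\lambda_B\|\le\sqrt N$. We have $\langle u_{B,i},x\rangle\le h_i(x)$, and taking $B$ to index the $m$ largest $h_i(x)$ gives (C1). Since $h_i(x_A)=0$ for $i\notin A$, (C2) holds.

For (C3), let $q=|A\setminus B|$. Only the $q$ indices $i\in A\setminus B$ contribute to $\lambda_B(x_A)$. Summing over $E\subseteq A\cap B$ gives

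$$\lambda_B(x_A)=q\sum_l2^{-l-1}\sqrt{\rho_l}\,(1-\rho_l)^{q-1/2}\ge0.$$

For fixed $B$, at most one $A\in\mathcal A$ has $q<t/2$. For any other $A$, choose $l$ with $t4^l/2\le q<2t4^l$, so that $\rho_lq\in[1/5,4/5]$. By Bernoulli's inequality, this term alone is at least

$$2^{-l-1}\rho_l^{-1/2}\cdot\rho_lq(1-\rho_lq)\ge\frac12\sqrt{\frac{5t}{2}}\cdot\frac4{25}\ge\frac{\sqrt t}{8}.\qquad∎$$

**Proof of the lower bounds.** Suppose that, for fixed $m_0\le m$, $b\le m$ and $\Gamma>\gamma$, there are $(m_0,N,K,\Gamma)$-configurations with $K=\Omega(N^{\alpha})$ for all large multiples $N$ of $b$. We claim that $Q(k)=\Omega(k^{\alpha+2})$.

Let $k_0=m_0+r$, and choose such an $N$ in $[k_0,k_0+b)$. With $\varepsilon=\gamma/r$, the ratio $\varepsilon/\Delta$ tends to $\gamma/\Gamma<1$. Lemma 1 therefore applies to the range $(m_0,k_0)$ with a fixed small $\kappa$, $\sigma=0$, $\beta=\infty$ and $J=\Omega(k^2)$. Adding $m-m_0$ large constant losses gives an $(m,k)$ instance with the same objective. This proves the claim.

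The bound $\Omega(k^2)$ follows by taking $K=1$, $h=0$ and $\mathcal F=\{0\}$, which is a configuration for every $\Gamma$. For (c), use Lemma 2(i) with one removed value and then (iii) with $b=m$. This gives $\alpha=1$ and $\Gamma=m$. For (d), use (ii) with $t=1$.

For (b), the inequality $i^{-2}\ge i^{-1}-(i+1)^{-1}$ gives

$$\gamma_j^2\le\frac{(m-j)(m+1)}{j+1}.$$

If $2j+1\ge m$, use (ii) with $t=m-j$. Then $\alpha=j+1$ and $\gamma_j\le\sqrt{2t}$, so $\Gamma\ge\gamma_j/12$.

If $2j+1<m$, use (ii) with $2j+1$ removed values and $t=j+1$. Then apply (iii) with

$$b=\Big\lfloor\frac m{2j+1}\Big\rfloor\ge\frac{m+1}{2(2j+1)}.$$

Again $\alpha=j+1$, and

$$\Gamma=\frac{b\sqrt{j+1}}8\ge\frac{m+1}{32\sqrt{j+1}}\ge\frac{\gamma_j}{32}.\qquad∎$$

### A.5 Proof of Theorem 2

Rescale so that $G=R=1$. Then $\Lambda=1/\varepsilon$, $D\ge1$ and $\sigma\le\varepsilon$. Moreover, $D=1$ or $\sigma=\varepsilon$.

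**Proof of (b).** Apply Lemma 1 with $\kappa=1/10$ to the configuration of Lemma 2(i), taking $N=m+\lfloor\Lambda/(3\sqrt m)\rfloor$. For large $C_m$ we have $N\ge k$ and $3\varepsilon\le\Delta\le6\varepsilon$, and all the hypotheses hold. Since $K=\Omega(\Lambda^m)$ and $J=\Omega(T_0)$, with constants depending on $m$, the bound follows. ∎

Part (a) needs two lemmas. For $|S|\le m$, define

$$\mathcal P_S=\Big\{p\in[0,1/r]^n:\ \sum_ip_i=1,\ p_i=0\text{ for }i\in S\Big\},$$

$$F_p(\theta)=\langle p,s(\theta)\rangle+\frac\sigma2\|\theta\|^2,\qquad f_S=\max_{p\in\mathcal P_S}F_p.$$

Then $\Phi=\min_{|O|=m}f_O$. A *certificate* for $S$ is a pair $(\theta_S,p)\in\Theta\times\mathcal P_S$ with $\min_\Theta F_p\ge f_S(\theta_S)-\varepsilon/4$. Write $p(O)=\sum_{i\in O}p_i$.

**Lemma 3.** *Let $(\theta_S,p)$ be a certificate for $S$, and let $S\subseteq O$ with $|O|\le m$. For $\theta\in\Theta$ and $t=\|\theta-\theta_S\|$,*

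$$f_O(\theta)\ge f_O(\theta_S)-\varepsilon/2-2p(O)\,t+\sigma t^2/4.$$

**Proof.** Let $q\in\mathcal P_O$ attain $f_O(\theta_S)$. Since $q$ vanishes on $O$,

$$\|(q-p)_+\|_1=\|(p-q)_+\|_1\ge p(O).$$

Choose $0\le w\le(q-p)_+$ with $\|w\|_1=p(O)$. Let $v$ equal $w$ outside $O$ and $-p$ on $O$. Then $p+v\in\mathcal P_O$, $q-v\in\mathcal P_S$ and $\|v\|_1=2p(O)$.

The second inclusion gives $\langle v,s(\theta_S)\rangle\ge f_O(\theta_S)-f_S(\theta_S)$. The first then gives

$$f_O(\theta)\ge F_p(\theta)+\langle v,s(\theta)\rangle\ge F_p(\theta)+f_O(\theta_S)-f_S(\theta_S)-2p(O)t.$$

Strong convexity at the midpoint of $\theta$ and $\theta_S$ yields

$$F_p(\theta)+F_p(\theta_S)-\sigma t^2/4\ge2f_S(\theta_S)-\varepsilon/2.$$

Combine these two inequalities with $F_p(\theta_S)\le f_S(\theta_S)$. ∎

The next lemma adapts the universal accelerated method [9, 16]. We include the proof because we need the dual weights.

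**Lemma 4.** *If $D=1$, a certificate for $S$ can be found with $O(T_0)$ queries. If $\sigma=\varepsilon$ and we know $\theta_0\in\Theta$ and $E\ge f_S(\theta_0)-\min_\Theta f_S$, then $O(T_0\log^2(2+E/\varepsilon))$ queries suffice.*

**Proof.** Write $f=f_S$. For a number of steps $T$, put $\delta=\varepsilon/(16T)$ and $M=\min\{\beta,2/\delta\}$. Let $f^z$ be $f$ with each loss replaced by its tangent at $z$. At distance $t$, the error of a tangent is at most $\min\{2t,\beta t^2/2\}$. Hence

$$f^z(\theta)\le f(\theta)\le f^z(\theta)+\tfrac M2\|\theta-z\|^2+\delta.$$

Start with $A_0=0$, $v_0=\theta_0$ and $\Psi_0(\theta)=\frac12\|\theta-\theta_0\|^2$. At step $t$, let $a>0$ solve $Ma^2=(A_t+a)(1+\sigma A_t)$, and set

$$A_{t+1}=A_t+a,\qquad z=\frac{A_t\theta_t+av_t}{A_{t+1}},\qquad \Psi_{t+1}=\Psi_t+af^z,$$

$$v_{t+1}=\arg\min_\Theta\Psi_{t+1},\qquad \theta_{t+1}=\frac{A_t\theta_t+av_{t+1}}{A_{t+1}}.$$

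We claim that $\min_\Theta\Psi_t\ge A_t(f(\theta_t)-t\delta)$. Since $\Psi_t$ is $(1+\sigma A_t)$-strongly convex, the claim for $t$ gives

$$\begin{aligned}
\min_\Theta\Psi_{t+1}+A_tt\delta
&\ge A_tf^z(\theta_t)+af^z(v_{t+1})+\tfrac{1+\sigma A_t}2\|v_{t+1}-v_t\|^2\\
&\ge A_{t+1}\big(f^z(\theta_{t+1})+\tfrac M2\|\theta_{t+1}-z\|^2\big)\\
&\ge A_{t+1}(f(\theta_{t+1})-\delta).
\end{aligned}$$

This implies the claim for $t+1$.

Let $\tilde s_i\le s_i$ be the maximum of the observed tangents of $s_i$. The claim and the minimax theorem give $p\in\mathcal P_S$, computable from the answers, such that for all $\theta\in\Theta$,

$$F_p(\theta)\ge\langle p,\tilde s(\theta)\rangle+\frac\sigma2\|\theta\|^2\ge f(\theta_T)-\frac{\varepsilon}{16}-\frac{\|\theta-\theta_0\|^2}{2A_T}.\tag{4}$$

If $D=1$, then $(\theta_T,p)$ is a certificate once $\varepsilon A_T\ge11$.

If $\sigma=\varepsilon$, let $\theta'$ minimize $F_p$ and put $Z=f(\theta_T)-F_p(\theta')$. Strong convexity gives

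$$\tfrac\varepsilon2\|\theta'-\theta_0\|^2\le F_p(\theta_0)-F_p(\theta')\le E+Z.$$

By (4), $Z\le\varepsilon/16+(E+Z)/(\varepsilon A_T)$. So $Z\le\varepsilon/4$ once $\varepsilon A_T\ge2+16E/\varepsilon$.

The recursion gives $A_t\ge t^2/(4M)$ and $A_{t+1}\ge(1+\sqrt{\sigma/M})A_t$. It is therefore enough that

$$T\ge C(1+\sqrt{M/\varepsilon})\log(2+E/\varepsilon)$$

for an absolute constant $C$, with the logarithm omitted when $D=1$. Substituting $M=\min\{\beta,32T/\varepsilon\}$ gives the stated bounds. ∎

**Proof of (a).** Let $\tau=\varepsilon/(8m)$. Build a tree rooted at $S=\varnothing$, and compute a certificate $(\theta_S,p)$ at each node. If $|S|<m$, create the child $S\cup\{i\}$ for each $i$ with $p_i\ge\tau$. Return the $\theta_S$ with the smallest $\Phi$.

Choose $O$ and $\theta^*$ with $|O|=m$ and $f_O(\theta^*)=\min_\Theta\Phi$. Descend from the root through subsets of $O$ for as long as possible. At the last node, $p(O)\le\varepsilon/8$. With $t=\|\theta^*-\theta_S\|$, Lemma 3 gives

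$$\Phi(\theta_S)\le f_O(\theta_S)\le\min_\Theta\Phi+\frac\varepsilon2+\frac{\varepsilon t-\sigma t^2}{4}\le\min_\Theta\Phi+\varepsilon.$$

The last step holds because $t\le2$ or $\sigma=\varepsilon$.

Each node has at most $1/\tau$ children. If $D=1$, their certificates cost $O(T_0/\tau)$ queries in total.

If $\sigma=\varepsilon$, start the child $S\cup\{i\}$ at $\theta_S$. Lemma 3 permits $E=\varepsilon/2+4p_i^2/\varepsilon$, and then $\log^2(2+E/\varepsilon)=O(p_i/\tau)$. Since $\sum_ip_i=1$, the children again cost $O(T_0/\tau)$ in total. The root, started at $0$ with $E=1/(2\varepsilon)$, also costs $O(T_0/\tau)$.

At most $2\tau^{1-m}$ nodes have depth less than $m$, so the total is $O(T_0\tau^{-m})$. ∎

### A.6 Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** We first find sparse certificates, by Maurey's sampling argument [11] with dependent rounding [8]. Take a saddle point $(\theta_S,p)$ of $\langle p,s(\theta)\rangle$ on $\Theta\times\mathcal P_S$. There are $g_i\in\partial s_i(\theta_S)$ with

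$$\Big\langle\sum_ip_ig_i,\ \theta-\theta_S\Big\rangle\ge0\qquad(\theta\in\Theta).$$

All indices with $0<p_i<1/r$ have the same loss at $\theta_S$.

Let $q$ be the least multiple of $r$ that is at least $128/\varepsilon^2$. If some weight is not a multiple of $1/q$, then at least two are not. Transfer mass between two such weights until one reaches an adjacent multiple of $1/q$, choosing the direction at random so that the expected change is zero. Repeating this gives $p'\in\mathcal P_S$ with at most $q$ nonzero entries and $\langle p',s(\theta_S)\rangle=f_S(\theta_S)$.

Each weight stays between two consecutive multiples of $1/q$, so $\operatorname{Var}p_i'\le p_i/q$. Martingale increments are orthogonal, and $\|g_i-g_l\|^2\le2\|e_i-e_l\|^2$. Therefore

$$\mathbb E\Big\|\sum_i(p_i'-p_i)g_i\Big\|^2\le2\,\mathbb E\|p'-p\|^2\le\frac2q\le\frac{\varepsilon^2}{64}.$$

For some outcome the norm is at most $\varepsilon/8$. Since $\Theta$ has diameter 2, $(\theta_S,p')$ is then a certificate.

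Build the tree of A.5 with these certificates. Let $U$ contain their supports and the top $k$ indices at every $\theta_S$. The same tree and certificates are valid for the subsample $U$. Hence some node satisfies

$$\mathcal L(\theta_S)=\mathcal L_U(\theta_S)\le\min_\Theta\mathcal L_U+\varepsilon,$$

and $U$ is an $\varepsilon$-witness.

Each node contributes $O(k+\varepsilon^{-2})$ indices. If $r>8m/\varepsilon$, the root has no children. Otherwise $k=O(1/\varepsilon)$ and there are $O(\varepsilon^{-m})$ nodes. ∎

**Proof of Theorem 3(b).** For small $\eta>0$, put $N=\lfloor1/(4\sqrt m\,\eta)\rfloor$ and $J=2\lfloor1/(12\eta^2)\rfloor$, and suppose $k\le N$. Write $\theta=(u,w)$, where $u\in\mathbb R^N$ and $w$ has a block $w_A\in\mathbb R^J$ for each $m$-set $A\subseteq[N]$. Let $\bar u_A$ be the mean of $u$ outside $A$, and let $\bar w_A$ be the mean of $w_A$.

Take the linear forms $u_1,\dots,u_N$ once each. For each $A$, add a *group* consisting of $k$ copies of each form

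$$-\bar u_A+w_{A,l}-\bar w_A,\qquad l\in[J].$$

Every form $\lambda$ has norm at most $\sqrt2$, so it defines an admissible sample with margin $-\lambda(\theta)/2$.

At every $\theta$, the AoRR of the forms is nonnegative. To see this, let $A$ index the $m$ largest coordinates of $u$. If $\bar u_A\ge0$, the forms $u_i$ alone have AoRR at least $\bar u_A$. Otherwise, an index $l$ with $w_{A,l}\ge\bar w_A$ supplies $k$ positive values. Since $t\mapsto\ell(-t/2)$ is convex and non-decreasing, Jensen's inequality gives $\mathcal L\ge\ell(0)$.

Suppose $|U|\le\binom NmJ/2$. Then some group $A$ has at most $J/2$ members in $U$. Set $u_i=-\eta$ outside $A$ and $u_i=(2(N-m)-1)\eta$ on $A$. Set $w_{A,l}=-2\eta$ for half of the indices $l$, including all those represented in $U$, and $w_{A,l}=2\eta$ for the other half. Set the other blocks to zero. Then

$$\|\theta\|^2\le5mN^2\eta^2+4J\eta^2<1.$$

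We have $\bar u_A=-\eta$, and $\bar u_B\ge\eta$ for $B\ne A$. Thus every form in $U$ is at most $-\eta$, apart from the $u_i$ with $i\in A$. For small $\eta$,

$$\mathcal L_U(\theta)\le\ell(\eta/2)\le\ell(0)-|\ell'(0)|\eta/4.$$

With $\eta=8\varepsilon/|\ell'(0)|$, the set $U$ is not an $\varepsilon$-witness. Finally, $\binom NmJ=\Omega(\varepsilon^{-(m+2)})$. ∎

**Proof of Corollary 1.** For the upper bound, we may assume that there are more than $m$ sets. Apply Theorem 3(a) to their distance functions, with $k=m+1$. If $H$ is at least the size of the witness $U$, the hypothesis gives $\min_\Theta\mathcal L_U=0$. Hence $\min_\Theta\mathcal L\le\varepsilon$, as required.

For the lower bound, use the forms above with $k=m+1$ and $\eta=2\varepsilon$, and take the sets $\{\theta\in\Theta:\lambda(\theta)\le-\eta\}$. They are nonempty for small $\varepsilon$. Every subfamily of at most $\binom NmJ/2$ sets has a point in all but at most $m$ of its members. At any point, however, at least $m+1$ forms are nonnegative. The corresponding sets are at distance at least $\eta/\sqrt2>\varepsilon$ from that point. ∎
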